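# Sharp moment thresholds for the randomized incremental primal-dual method in decentralized consensus optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized incremental primal-dual (RIPD) method of Chen, Chen and Ye has primal residual and consensus error $O(1/N)$ in expectation. We determine how far this extends to higher moments when the constant step sizes are chosen as favorably as possible. For unconstrained smooth convex problems with uniform sampling, the answer is six moments of the consensus error and three of the primal residual. Sufficiently small steps achieve this on every connected network. Any higher order fails on large complete graphs for every admissible step size. Under nonresonance conditions on the Laplacian spectrum, we also bound the small-step threshold of an individual network from both sides in terms of eigenvector localization. With linear local constraints, any order above six fails on every large network, for every sampling distribution. Finally, a larger dual extrapolation with reduced steps gives error $O(\log(1/\delta)/N)$ with probability $1-\delta$.

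*Keywords:* Decentralized consensus optimization; primal-dual method; lower bound; moment stability; importance sampling.

*Mathematics Subject Classification:* 90C25, 90C15, 60G42

## 1. Introduction

Consider the decentralized consensus problem
$$\min_{x\in X}\ f(x):=\sum_{i=1}^m f_i(x_i)\quad\text{subject to } Mx=0 \tag{1.1}$$
on a connected network with $m\ge2$ nodes. Each $f_i:\mathbb R^n\to\mathbb R$ is convex with $L_f$-Lipschitz gradient, where $L_f>0$. The set $X=X_1\times\dots\times X_m$ is closed and convex, and the problem is *unconstrained* if $X=\mathbb R^{mn}$. We assume that $f(x)+\langle Mx,z\rangle$ has a saddle point $(x^*,z^*)$.

Here $M=L\otimes I_n$, and $L$ is a weighted graph Laplacian, so it is positive semidefinite with kernel spanned by $\mathbf 1$. (The normalized Laplacian used in [5] has this kernel when the graph is regular.) We write $M_i$ for the $i$th block row of $M$ and $l_i$ for its operator norm. The Euclidean norm is $|\cdot|$, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

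Chen, Chen and Ye [5] proposed RIPD to lower the chance of communication delay and failure. Each iteration updates the dual variable at one random node $i$ and extrapolates the change by the inverse probability $p_i^{-1}$. Their guarantees hold in expectation. For a single run, Markov's inequality gives consensus error $O(\delta^{-1}/N)$ with probability $1-\delta$, and a bound on the $q$th moment would replace $\delta^{-1}$ by $\delta^{-1/q}$. One might expect that small steps, or a good sampling distribution, make every $q$ attainable. We show that they do not.

Our contributions have three parts. First, for unconstrained problems with uniform sampling, the largest order that constant steps can guarantee on all networks is exactly $q=6$. Second, we study the roles of the network and the sampling. Delocalized eigenvectors raise the small-step threshold, to order $m$ on cycles of prime length. Linear local constraints remove this benefit on all large networks, whatever the sampling. Third, multiplying the extrapolation by $\beta$ replaces the order $6$ by $8\beta-2$, and taking $\beta$ of order $\log(1/\delta)$ gives a high-probability bound.

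Section 2 discusses earlier work and Sec. 3 states the results. The proofs are in Sec. 4. Section 5 gives examples, and Sec. 6 concludes.

## 2. Related Work

Inverse-probability extrapolation also appears in the stochastic primal-dual coordinate method [15] and the stochastic primal-dual hybrid gradient method [4]. For the latter, [1] proves almost sure convergence and $O(1/N)$ rates in expectation on unbounded domains, and points to rare distant excursions as an obstacle in the analysis. High-probability bounds for a stochastic primal-dual method are proved in [13], for strongly convex-concave problems with light-tailed gradient noise. We know of no earlier determination of the best moment order attainable by tuning the steps of these methods.

Power laws generated by products of random matrices go back to Kesten [10], and are studied for stochastic gradient descent in [9]. The closest result in optimization is that of Durmus et al. [6] on linear stochastic approximation. At a fixed step size only finitely many moments need be bounded, but any prescribed moment becomes bounded once the step is small enough. RIPD behaves differently because its leading-order motion can be a rotation. Damping and noise are then both of second order in the step, and their ratio does not improve as the step decreases.

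This balance is classical for randomly perturbed oscillators. The factor $q+2$ in Lemma 4.4 is the one found in small-noise expansions of moment Lyapunov exponents [2, 11]. We also use perturbed test functions [12], Garsia's summation by parts [7], and a localization argument of the kind used in [8]. The new ingredients are a sharp averaging inequality valid for every Laplacian, its use for nonlinear objectives, and lower-bound constructions that cover all admissible steps.

## 3. The Method and Its Moment Thresholds

We state RIPD with constant parameters and an additional factor $\beta\ge1$. The method of [5] is the case $\beta=1$.

**Algorithm 1.** Choose $x^0=x^1\in X$ and $z^1$. For $t=1,\dots,N$, draw $i=i_t$ independently with probability $p_i>0$, and set
$$\bar x^t=2x^t-x^{t-1},\qquad z_i^{t+1}=z_i^t+\tau^{-1}M_i\bar x^t,\qquad z_j^{t+1}=z_j^t\quad(j\ne i),$$
$$\tilde z^{t+1}=z^t+\beta p_i^{-1}(z^{t+1}-z^t),\qquad x^{t+1}=\operatorname{proj}_X\big(x^t-\eta^{-1}(\nabla f(x^t)+M\tilde z^{t+1})\big).$$
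Return $\underline x^N=N^{-1}\sum_{t=1}^Nx^{t+1}$.

We call $\eta,\tau>0$ *admissible* if
$$\eta\ge L_f+4\beta^2\max_i\frac{l_i^2}{\tau p_i}. \tag{3.1}$$
For $\beta=1$ this is the condition of [5]. Put $\underline p=\min_ip_i$ and
$$\mathcal E=\eta|x^1-x^*|^2+\tau\sum_ip_i^{-1}|z_i^1-z_i^*|^2.$$
A random sequence $Y_N$ *$q$-explodes* if $\limsup_N\|Y_N\|_q^{1/N}>1$. We begin with the lower bound.

**Theorem 3.1.** *For every $q>6$ there is $m_0$ with the following property. Take the complete graph on $m\ge m_0$ nodes with its normalized Laplacian, $\beta=1$, $p_i=1/m$, and any admissible $\eta,\tau$. Start from $x^1=z^1=0$ on the unconstrained problem*
$$n=1,\qquad f_i(x_i)=\tfrac\mu2(x_i-b_i)^2,\qquad b=e_1-\mathbf 1/m.$$
*For all sufficiently small $\mu>0$, the sequence $M\underline x^N$ $q$-explodes and $f(\underline x^N)-f(x^*)$ $(q/2)$-explodes. Moreover, $NM\underline x^N$ converges in mean square to a limit with infinite $q$th moment.*

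On this graph the importance sampling of [5] is uniform. The last assertion, applied with an order between $6$ and $q$, rules out a bound $C\delta^{-1/q}/N$ with probability $1-\delta$, even for $N$ large in terms of $\delta$.

The matching upper bound improves when the eigenvectors are spread out. Let $\Lambda$ be the set of nonzero eigenvalues of $L$, without multiplicity, and define
$$\iota_\lambda=\max\Big\{\sum_iu_i^4:\ Lu=\lambda u,\ |u|=1\Big\},\qquad \iota=\max_{\lambda\in\Lambda}\iota_\lambda.$$
Let $\varkappa$ be the largest number of ordered pairs in $\Lambda^2$ that have the same sum.

**Theorem 3.2.** *Let the problem be unconstrained, let $p_i=1/m$, and put*
$$q=2+(2\beta-1)\max\Big\{4,\frac1{2\varkappa\iota}\Big\}\ \ge\ 8\beta-2. \tag{3.2}$$
*There are $\epsilon_0,C>0$, depending only on $L,n,\beta$, such that if $L_f/\eta\le\epsilon_0$ and $1/(\eta\tau)\le\epsilon_0$, then for all $N$*
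$$\|M\underline x^N\|_q\le\frac{C\sqrt{\tau\mathcal E}}N,\qquad \|f(\underline x^N)-f(x^*)\|_{q/2}\le\frac{C(\mathcal E+|z^*|\sqrt{\tau\mathcal E})}N.$$

The two theorems give the exact threshold.

**Corollary 3.1.** *Consider unconstrained problems with $\beta=1$ and uniform sampling. The following holds if and only if $q\le6$: for every $L,n,L_f$ there are admissible $\eta,\tau$ such that $\|M\underline x^N\|_q=O(1/N)$ for all objectives and starting points. The same is true of $\|f(\underline x^N)-f(x^*)\|_{q/2}$.*

The next result shows that the dependence on $\iota$ in (3.2) reflects the behavior of the method.

**Theorem 3.3.** *Let $\lambda\in\Lambda$ satisfy $3\lambda\notin\Lambda$ and $\iota_\lambda>1/m$, and let*
$$q\ge\frac{8\beta}{\iota_\lambda-1/m}.$$
*Take $p_i=1/m$ and the unconstrained problem with $n=1$ and $f=0$. For all sufficiently large $\eta\tau$, the sequence $M\underline x^N$ $q$-explodes from some starting point.*

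With local constraints, neither the network nor the sampling helps.

**Theorem 3.4.** *Let $q>8\beta-2$. There is $m_0(q,\beta)$ such that the following holds for every network with $m\ge m_0$ nodes, every sampling distribution, and all admissible $\eta,\tau$. There are lines $X_j\subset\mathbb R^2$ through the origin and a starting point for which, with $f=0$, the sequence $M\underline x^N$ $q$-explodes.*

Thus no fixed $\beta$ gives logarithmic dependence on $1/\delta$. It is enough to let $\beta$ grow.

**Theorem 3.5.** *Let $0<\delta<1$ and $\beta\ge225\log(2/\delta)$. For any problem (1.1), any sampling distribution and admissible $\eta,\tau$, the following holds with probability at least $1-\delta$, simultaneously for all $N$:*
$$|M\underline x^N|\le\frac5N\sqrt{\tau\mathcal E/\underline p},\qquad |f(\underline x^N)-f(x^*)|\le\frac{\mathcal E}N+|z^*||M\underline x^N|.$$

If $(\eta,\tau)$ is admissible in [5], then $(\beta\eta,\beta\tau)$ satisfies (3.1). With this choice and $\beta=225\log(2/\delta)$, both errors are $O(\log(2/\delta)/N)$. The communication per iteration is unchanged.

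## 4. Convergence and Divergence Analysis

Translate so that $x^*=0$, and write $\mathbb E_t$ for expectation given $i_1,\dots,i_{t-1}$. Define
$$B_i=\frac{M_i}{\sqrt{\eta\tau p_i}},\qquad \rho=\max_i\|B_i\|^2,\qquad \ell=\frac{L_f}\eta,\qquad c_0=\frac{1-\ell}2.$$
Condition (3.1) says $c_0\ge2\beta^2\rho$. Let $K$ have block rows $p_iB_i$, and let $\Pi$ be the orthogonal projection onto its range. Let $y^t$ be the image under $\Pi$ of the vector with blocks $\sqrt{\tau/(\eta p_i)}\,(z_i^t-z_i^*)$.

The gap $Q(x)=(f(x)-f(0)+\langle z^*,Mx\rangle)/\eta$ is convex, $\ell$-smooth, and nonnegative on $X$. Put $g^t=\nabla Q(x^t)$, $\Delta^t=x^t-x^{t-1}$ and $d^t=B_{i_t}\bar x^t$. With $i=i_t$, the algorithm becomes
$$y^{t+1}=y^t+\Pi(e_i\otimes d^t),\qquad x^{t+1}=\operatorname{proj}_X\big(x^t-g^t-K^\top y^t-\beta B_i^\top d^t\big). \tag{4.1}$$
We use the martingale differences
$$\nu_t=y^{t+1}-y^t-K\bar x^t,\qquad \omega_t=\langle y^t,\nu_t\rangle=\langle y^t_{i_t},d^t\rangle-\mathbb E_t\langle y^t_{i_t},d^t\rangle.$$

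### 4.1. Four lemmas

The first lemma is a pathwise form of the energy estimate in [5].

**Lemma 4.1.** *Assume $c_0\ge2\beta^2\rho$, and let $V_t=|x^t|^2+|y^t|^2+2\langle y^t,K\Delta^t\rangle+c_0|\Delta^t|^2$. For any value of $\Delta^1$, we have $V_t\ge|x^t|^2+\frac12|y^t|^2$ and*
$$V_{t+1}+2Q(x^{t+1})\le V_t+2\omega_t-\Gamma_t, \tag{4.2}$$
*where*
$$\Gamma_t=2\beta|d^t|^2-|y^{t+1}-y^t|^2+\sum_{s=t}^{t+1}\big(c_0|\Delta^s|^2-2\beta\sqrt\rho\,|d^t||\Delta^s|\big).$$
*Moreover,*
$$\Gamma_t\ge(2\beta-1-2\beta^2\rho/c_0)|d^t|^2\ge2(\beta-1)|d^t|^2. \tag{4.3}$$
*In the unconstrained case with $\ell>0$, the term $|g^t|^2/\ell$ may be added to $\Gamma_t$ in (4.2).*

**Proof.** The lower bound on $V_t$ follows from $\|K\|^2\le\rho$ and $c_0\ge2\rho$. Put $a=B_i^\top d^t$. Since $0\in X$, the projection inequality gives
$$|x^{t+1}|^2-|x^t|^2\le-|\Delta^{t+1}|^2-2\langle g^t+K^\top y^t+\beta a,x^{t+1}\rangle.$$
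Also,
$$|y^{t+1}|^2-|y^t|^2=2\langle y^t,K\bar x^t\rangle+2\omega_t+|y^{t+1}-y^t|^2.$$
Convexity and smoothness give $\langle g^t,x^{t+1}\rangle\ge Q(x^{t+1})-\frac\ell2|\Delta^{t+1}|^2$. Without constraints $\nabla Q(0)=0$, and the inequality $\langle g^t,x^t\rangle\ge Q(x^t)+|g^t|^2/(2\ell)$ supplies the extra term.

Now substitute $x^{t+1}=\bar x^t+\Delta^{t+1}-\Delta^t$. We have $\langle a,\bar x^t\rangle=|d^t|^2$. Since $K^\top y^{t+1}=K^\top y^t+p_ia$,
$$\langle K^\top y^t+\beta a,\Delta^{t+1}-\Delta^t\rangle=\langle y^{t+1},K\Delta^{t+1}\rangle-\langle y^t,K\Delta^t\rangle+\langle a,(\beta-p_i)\Delta^{t+1}-\beta\Delta^t\rangle.$$
Adding these relations and using $|a|\le\sqrt\rho|d^t|$ proves (4.2). For (4.3), use $|y^{t+1}-y^t|\le|d^t|$ and minimize over $|\Delta^s|$. □

When $x^0=x^1$, we have $\sum_{t\le N}\bar x^t=N\underline x^N-\Delta^{N+1}$. Together with (4.2) and convexity, this gives
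$$NK\underline x^N=y^{N+1}-y^1+K\Delta^{N+1}-\sum_{t\le N}\nu_t,\qquad NQ(\underline x^N)\le\tfrac12V_1+\sum_{t\le N}\omega_t. \tag{4.4}$$
We return to the original variables through
$$\eta V_1\le\mathcal E,\qquad |Mx|\le\sqrt{\eta\tau/\underline p}\,|Kx|,\qquad |f(x)-f(0)|\le\eta Q(x)+|z^*||Mx|. \tag{4.5}$$

The second lemma is the source of the order six in the upper bound. For $x,y$ in the range of $M$, consider the rotation $\dot x=-My$, $\dot y=Mx$. Write $\mathcal D$ for the derivative along this flow and an overline for the long-time average. The quantities $W=|x|^2+|y|^2$ and $\Omega=|Mx|^2+|My|^2$ are conserved. A *form* is a homogeneous polynomial.

**Lemma 4.2.** *Every form $P(x,y)$ equals $\overline P+\mathcal DH$ for a form $H$ of the same degree. The form $F=\sum_i\langle y_i,M_ix\rangle^2$ satisfies*
$$\overline F\le\min\{1/8,\varkappa\iota\}\,W\Omega.$$

**Proof.** The flow consists of orthogonal maps. Hence $\mathcal D$ is skew-adjoint on forms of a given degree, for the inner product obtained by integrating over the sphere. Averaging is the projection onto its kernel, and the first claim follows.

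Let $c=\langle y,Mx\rangle$ and $E=|y|^2-|x|^2$. Let $S_+$ and $-S_-$ be the sums of the positive and of the negative terms $\langle y_i,M_ix\rangle$. Then $S_+-S_-=c$ and $S_++S_-\le|y||Mx|$, so
$$F\le S_+^2+S_-^2\le\tfrac12\big(|y|^2|Mx|^2+c^2\big).$$
With $M^+$ denoting the pseudoinverse,
$$\mathcal DE=4c,\qquad \mathcal Dc=2|Mx|^2-\Omega,\qquad \mathcal D\langle y,M^+x\rangle=-E.$$
Thus $\overline E=0$ and $\overline{|Mx|^2}=\Omega/2$. Averaging $\mathcal D(Ec)$ then gives $\overline{E|Mx|^2}=-2\overline{c^2}$. Since $|y|^2=(W+E)/2$, we obtain $\overline F\le W\Omega/8$.

For the other bound, decompose $\psi=x+\mathrm iy$ into eigenspace components $\psi^\lambda$, which rotate at frequency $\lambda$. We have $F\le\sum_i|\psi_i\otimes(M\psi)_i|^2$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\overline F\le\varkappa\sum_{\lambda,\mu\in\Lambda}\mu^2\sum_i|\psi_i^\lambda|^2|\psi_i^\mu|^2\le\varkappa\iota W\Omega.$$
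In the last step we split each component into real scalar eigenvectors and used $\sum_iu_i^2v_i^2\le\iota|u|^2|v|^2$. □

The remaining two lemmas serve the lower bounds. Since $x^{N+1}=N\underline x^N-(N-1)\underline x^{N-1}$, explosion of $Mx^t$ implies explosion of $M\underline x^N$.

**Lemma 4.3.** *Let $w^{t+1}=A_tw^t$, where the matrices $A_t$ are i.i.d. with finitely many values, and let $q\ge1$.*

*(a) The initial states that do not $q$-explode form a subspace invariant under every value of $A_1$.*

*(b) Let $q$ be even. If the operator $TP(w)=\mathbb EP(A_1w)$ on forms of degree $q$ has spectral radius greater than one, then some state $q$-explodes.*

*(c) Let $f=0$ and let $X$ be a subspace. Let $\mathsf P$ project onto the orthogonal complement of $X\cap\ker M$ in $X$. Then $(\mathsf Px^t,\mathsf P\Delta^t,\mathsf PMz^t/\eta)$ obeys such a recursion. If some state $q$-explodes, then $M\underline x^N$ $q$-explodes from a starting point with $x^0=x^1$.*

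**Proof.** Part (a) follows from Minkowski's inequality and conditioning on the first step. If no state explodes, then $\mathbb E\|A_t\cdots A_1\|^q$ grows subexponentially, and so does $\|T^t\|$. This proves (b).

In (c), the recursion follows directly from Algorithm 1. The map $\mathsf PM$ is onto the range of $\mathsf P$, so every state with second component zero comes from a starting point. One step takes $(0,0,v)$ to $(-v,-v,v)$. By (a), some starting point therefore explodes. By the primal update, the state at time $t$ is bounded by a constant times $|Mx^{t-1}|+|Mx^t|+|Mx^{t+1}|$. Hence $Mx^t$ explodes. □

**Lemma 4.4.** *Let $q>6$. Let $\xi\in[0,1]$ and $\zeta\in[0,Z]$ be random variables with $\mathbb E\xi=p>0$, $\operatorname{Var}\xi=\sigma p$ and $\mathbb E\zeta=\gamma p$. Suppose that*
$$(q+2)\sigma-8\gamma\ge\alpha>0,$$
*and define, for $w\in\mathbb R^2$,*
$$\mathsf Aw=\big(w_1-hpw_2-h^2(p\xi+\zeta)w_1,\ \ w_2+h\xi w_1\big).$$
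*There are $h_0,c,C>0$, depending only on $q,\alpha,Z$, such that for $0<h\le h_0$ some function $\Psi$ satisfies*
$$\tfrac12|w|^q\le\Psi(w)\le2|w|^q,\qquad |\nabla\Psi(w)|\le C|w|^{q-1},\qquad \mathbb E\Psi(\mathsf Aw)\ge(1+cph^2)\Psi(w).$$

**Proof.** Note that $\sigma\le1$ and $\gamma\le(q+2)/8$. Our $\Psi$ will be homogeneous, so take $w=(\cos\phi,\sin\phi)$. Put $w^\perp=(-w_2,w_1)$ and $u=\mathsf Aw-w$. Uniformly in $p$, we have $\mathbb E|u|^3=O(ph^3)$ and
$$\mathbb Eu=hpw^\perp-h^2p(p+\gamma)w_1e_1,$$
$$\mathbb Euu^\top=h^2p^2w^\perp(w^\perp)^\top+h^2p\sigma w_1^2e_2e_2^\top+O(ph^3).$$
Taylor's formula gives $\mathbb E|\mathsf Aw|^q=1+qph^2\chi(\phi)+O(ph^3)$, where
$$\chi=\frac p2-(p+\gamma)\cos^2\phi+\frac\sigma2\cos^2\phi\,\big(1+(q-2)\sin^2\phi\big).$$
The mean of $\chi$ is $\overline\chi=((q+2)\sigma-8\gamma)/16\ge\alpha/16$. Let $\psi$ be the periodic function of mean zero with $\psi'=q(\overline\chi-\chi)$, and set $\Psi=|w|^q(1+h\psi(\phi))$. The added term has expected increment $ph^2\psi'+O(ph^3)$. Hence $\mathbb E\Psi(\mathsf Aw)-\Psi(w)=qph^2\overline\chi+O(ph^3)$. □

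Below, a prime on a state variable denotes its next value. We apply Lemma 4.4 to the scalar recursion
$$v'=v+h\xi(s+\Delta),\qquad \Delta'=-hpv-h^2\zeta(s+\Delta),\qquad s'=s+\Delta'. \tag{4.6}$$
In the variables $w=(s-hpv,v)$ and $e=\Delta+hpv$, it reads
$$w'=\mathsf Aw+O\big(h(\xi+\zeta)|e|\big),\qquad e'=h^2(p\xi-\zeta)(w_1+e). \tag{4.7}$$

### 4.2. Proof of Theorem 3.1

Here $x^*=0$, and we take $z^*=\mu(1-1/m)b$ and $\ell=\mu/\eta$. Then $Q(x)=\frac\ell2|x|^2$, and all $x^t$ are orthogonal to $\mathbf 1$. Put $p=1/m$. We have $B_i=h(\Pi e_i)^\top$ and $K=hp\Pi$, where $h^2(1-p)=\rho$. In particular $h^2\le1/2$.

*Reduction to three variables.* Let $(s,v,\Delta)$ be the conditional expectation of $(x_1^t,y_1^t,\Delta_1^t)$ given the set of times at which node 1 is selected. The quantity $(\Pi e_i)_1\bar x_i$ equals $(1-p)\bar x_1$ for $i=1$. Its average over $i\ne1$ is $p^2\bar x_1/(1-p)$.

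Thus $(s,v,\Delta)$ obeys (4.6), with an extra term $-\ell s$ in $\Delta'$, and with
$$\zeta=\xi=\begin{cases}1-p&\text{with probability }p,\\ p^2/(1-p)&\text{otherwise.}\end{cases}$$
This gives $\mathbb E\xi=p$, $\gamma=1$ and $\sigma=(m-2)^2/(m(m-1))$. We first show that some state of this recursion $q$-explodes.

*Small steps.* For large $m$, Lemma 4.4 applies with $\alpha=(q-6)/2$ and $Z=1$. Take $\ell\le ph^3$. The extra term changes (4.7) by $O(\ell|w|)$, so the cone $|e|\le3h^2|w|$ is invariant for small $h$. Within this cone, $\mathbb E\Psi(w')$ differs from $\mathbb E\Psi(\mathsf Aw)$ by $O(ph^3)|w|^q$. Nonzero states in the cone therefore $q$-explode whenever $h\le h_1$, where $h_1>0$ depends on $q$ but not on $m$.

*The remaining steps.* Let $h_1\le h\le2^{-1/2}$, and first set $\ell=0$. With $u=s+hv$, the recursion is
$$u'=u+p(s-u),\qquad \Delta'=p(s-u)-h^2\xi(s+\Delta),\qquad s'=s+\Delta'.$$
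Let $T$ be the operator of Lemma 4.3(b) in degree six. Split the forms into the seven-dimensional space of forms in $(s,u)$ and the multiples of $\Delta$. Uniformly in $h$,
$$I-T=\begin{pmatrix}-p\mathcal L+O(p^2)&O(p)\\O(p)&I+O(p)\end{pmatrix},$$
where, with $r=1-h^2$,
$$\mathcal LP=(s-u)(\partial_sP+\partial_uP)+P(rs,u)-P(s,u).$$
Consequently $\det(I-T)=p^7(\det(-\mathcal L)+O(p))$.

On the basis $P_k=s^ku^{6-k}$,
$$\mathcal LP_k=(6-k)P_{k+1}-(7-2k-r^k)P_k-kP_{k-1}.$$
The leading principal minors of $-\mathcal L$ thus satisfy $D_0=1$, $D_1=6$ and
$$D_{k+1}=(7-2k-r^k)D_k+k(7-k)D_{k-1}.$$
This yields $D_7=-6(1-r)^5\pi(r)$, with the following coefficients in increasing powers of $r$.

| Polynomial | Coefficients |
|---|---|
| $D_2/6$ | 6, −1 |
| $D_3/6$ | 28, −3, −6, 1 |
| $D_4/6$ | 100, −15, −6, −27, 3, 6, −1 |
| $D_5/6$ | 236, −21, −66, 39, −103, 9, 7, 27, −3, −6, 1 |
| $D_6/6$ | 292, −87, 138, −387, 339, −203, −10, −15, −30, 121, −12, −7, −27, 3, 6, −1 |
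| $\pi$ | 44, −89, 201, 166, 23, −115, −39, 232, 457, 427, 238, 53, −43, −43, −18, −1, 1 |

The polynomial $\pi$ is positive on $[0,1]$, because there
$$44-89r+201r^2>0,\qquad 166r^3\ge115r^5+39r^6,\qquad 232r^7\ge43r^{12}+43r^{13}+18r^{14}+r^{15}.$$
By compactness, $\det(I-T)<0$ throughout the present range of $h$ once $m\ge m_0(q)$. The inequality persists for small $\ell>0$. So $T$ has a real eigenvalue greater than one. Some state $6$-explodes, and hence $q$-explodes.

*The prescribed start.* In the coordinates $(s,v,\Delta)$, the initial state is a nonzero multiple of $(0,1,0)$. One step takes $(0,1,0)$ to $(-hp,1,-hp)$, and takes $(1,0,1)$ to a state with $s-\Delta=1$. Every invariant subspace containing the initial state is therefore $\mathbb R^3$. By Lemma 4.3(a), the initial state explodes.

The state is bounded by a constant times three consecutive values of $|s|$, so $s$ explodes. By Jensen's inequality, $Mx^t$ explodes, and so does $M\underline x^N$. The claim on the residual follows from $f(x)-f(0)\ge\frac\mu4|x|^2-\mu|b|^2$.

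*The limit.* By (4.2), $\sum_t\mathbb E|x^t|^2<\infty$. Then (4.1) gives $\|y^t\|_2\to0$. Also,
$$\mathbb E_t|\nu_t|^2=h^2(m-2)m^{-2}|\bar x^t|^2.$$
By (4.4), $NK\underline x^N$ converges in mean square to $-y^1-\sum_t\nu_t$. Suppose this limit had a finite $q$th moment. Its martingale differences $\nu_t$ would then have bounded $q$th moments. By the last display the same would hold for $\bar x^t$, and then for $x^t=(\bar x^t+x^{t-1})/2$. This contradicts explosion. □

### 4.3. Proof of Theorem 3.2

Now let $h=(m\eta\tau)^{-1/2}$, so that $K=hM$ and $B_i=mhM_i$. Put $\epsilon=\max\{h,\sqrt\ell\}$ and $k=q/2\ge3$. Constants depend only on $L,n,\beta$, and $\epsilon$ is sufficiently small.

We drop the index $t$ where possible. We allow $x$ to have a component in $\ker M$; the rotation fixes that component, and including it only increases $W$. Define
$$R^2=h^2\Omega+|\Delta^t|^2+|g^t|^2/\ell.$$
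If $|\Delta^t|\le\sqrt{W_t}$, then (4.1) moves $(x,y)$ by $O(\epsilon\sqrt{W_t})$, so $|\Delta^{t+1}|\le C\epsilon\sqrt{W_{t+1}}$. By induction from $\Delta^1=0$,
$$R\le C\epsilon\sqrt W,\qquad V=(1+O(\epsilon))W. \tag{4.8}$$

*One step.* From (4.1),
$$d^t=mhM_{i_t}x+O(\epsilon R),\qquad \Delta^{t+1}=-hMy+O(\epsilon R),\qquad |y^{t+1}-y^t|^2=(1-1/m)|d^t|^2.$$
Include $|g^t|^2/\ell$ in $\Gamma_t$. Then $\Gamma_t=O(R^2)$, $\omega_t=O(\sqrt WR)$, and
$$\mathbb E_t\Gamma_t\ge(2\beta-1)mh^2|Mx|^2+\tfrac13R^2,\qquad \mathbb E_t\omega_t^2\le mh^2F+O(\epsilon WR^2). \tag{4.9}$$
Expand the $k$th power of $0\le V_{t+1}\le V_t+2\omega_t-\Gamma_t$. By (4.8) and (4.9),
$$\mathbb E_tV_{t+1}^k-V_t^k\le kmh^2W^{k-2}\big[(q-2)F-(2\beta-1)W|Mx|^2\big]-\big(\tfrac k3-C\epsilon\big)W^{k-1}R^2. \tag{4.10}$$

*Averaging.* Write $F=\overline F+\mathcal DH$, where $H$ is a quartic form in $(\Pi x,y)$. Set
$$J=W^{k-2}\big[(q-2)H-(\beta-\tfrac12)W\langle y,Mx\rangle\big].$$
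Lemma 4.2 and (3.2) give $(q-2)\overline F\le(\beta-\frac12)W\Omega$. The first term on the right of (4.10) is therefore at most $kmh^2\mathcal DJ$.

Since $|(\Pi x,y)|\le C\sqrt\Omega$, we have
$$|J|\le CW^k,\qquad |\nabla J|\le CW^{k-1}\sqrt\Omega,\qquad \|\nabla^2J\|\le CW^{k-1}.$$
The increment of $(x,y)$ is $O(R)$, with conditional mean $h(-My,Mx)+O(\epsilon R)$. Using $h\sqrt\Omega\le R$, we get
$$h(\mathbb E_tJ_{t+1}-J_t)=h^2\mathcal DJ+O(\epsilon W^{k-1}R^2).$$
Thus $\Phi=V^k-kmhJ$ lies between $W^k/2$ and $2W^k$, and $\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac12W_t^{k-1}R_t^2$. With $U=\sum_tW_t^{k-1}R_t^2$, it follows that
$$\sup_t\mathbb EW_t^k+\mathbb EU\le CW_1^k. \tag{4.11}$$

*The martingales.* Let $S_t=\sum_{s\le t}R_s^2$ and $I=\mathbb E\sum_{t\le N}R_t^2S_t^{k-1}$. By (4.2) and (4.9), $\mathbb E_s\sum_{t\ge s}R_t^2\le CW_s$. Summation by parts and Young's inequality give
$$I=\mathbb E\sum_{s\le N}(S_s^{k-1}-S_{s-1}^{k-1})\sum_{t=s}^NR_t^2\le C\,\mathbb E\sum_{s\le N}R_s^2S_s^{k-2}W_s\le\tfrac12I+C'\,\mathbb EU.$$
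Hence $\mathbb ES_N^k\le kI\le CW_1^k$. By Hölder's inequality,
$$\Big(\sum_{t\le N}W_tR_t^2\Big)^{k/2}\le(S_N^k)^{\frac{k-2}{2k-2}}\,U^{\frac k{2k-2}}\le S_N^k+U.$$
Burkholder's inequality [3] states that $\mathbb E|\sum Y_t|^a\le C_a\mathbb E(\sum|Y_t|^2)^{a/2}$ for martingale differences $Y_t$ and $a>1$. Since $|\nu_t|\le CR_t$ and $|\omega_t|\le C\sqrt{W_t}R_t$, it gives
$$\Big\|\sum_{t\le N}\nu_t\Big\|_q\le C\sqrt{W_1},\qquad \Big\|\sum_{t\le N}\omega_t\Big\|_k\le CW_1.$$
Now (4.4), (4.5) and (4.11) complete the proof. □

### 4.4. Proof of Theorem 3.3

Keep $h=(m\eta\tau)^{-1/2}$, take $\ell=0$, and restrict all variables to $\mathbf 1^\perp$. Let $\sigma=\iota_\lambda-1/m$. It suffices to treat the largest even $q\le8\beta/\sigma$, which satisfies $q\ge8$ and $(q+2)\sigma>8\beta$.

Let $u$ attain $\iota_\lambda$, and put
$$a=\langle u,x\rangle,\qquad b=\langle u,y\rangle,\qquad \Psi=(a^2+b^2)^{q/2}.$$
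Start from $x^1=u$, $y^1=0$. The induction behind (4.8) shows that $\Delta^t=-hLy^t+O(h^2\sqrt{W_t})$ for $t\ge2$. Up to $O(h^3\sqrt W)$, the mean increments of $a$ and $b$ are then
$$-h\lambda b-\beta mh^2\lambda^2a\qquad\text{and}\qquad h\lambda a-h^2\lambda^2b.$$
Taylor's formula gives $\mathbb E_t\Psi_{t+1}-\Psi_t=h^2P+O(h^3W^{q/2})$, where
$$P=-\beta m\lambda^2a\Psi_a-\lambda^2b\Psi_b+\frac q2\lambda^2\Psi+\frac m2\Sigma\,\Psi_{bb},\qquad \Sigma=\sum_iu_i^2(Lx)_i^2-\frac{\lambda^2a^2}m.$$

Write $x=au+\hat x$, and let $u^3$ be the entrywise cube. Then
$$\Sigma\ge\sigma\lambda^2a^2+2\lambda a\langle u^3,L\hat x\rangle,\qquad \Psi_{bb}\ge0.$$
Along the rotation, $a\Psi_{bb}$ contains only the frequencies $\lambda$ and $3\lambda$. The function $\langle u^3,L\hat x\rangle$ contains neither. Indeed, $3\lambda\notin\Lambda$, and the maximality of $u$ makes $u^3$ orthogonal to every $\lambda$-eigenvector that is orthogonal to $u$. The cross term thus averages to zero, and
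$$\overline P\ge c\Psi,\qquad c=m\lambda^2q\,\frac{(q+2)\sigma-8\beta}{16}>0.$$
Write $P=\overline P+\mathcal DH$, and let $\theta_t=\mathbb E(\Psi-hH)(x^t,y^t)$. For small $h$,
$$\theta_2\ge\tfrac12,\qquad \theta_{t+1}\ge(1+ch^2)\theta_t-Ch^3\,\mathbb EW_t^{q/2}\quad(t\ge2). \tag{4.12}$$

Suppose that no state $q$-explodes. Then the operator $T$ on forms of degree $q$ in $(x,y,\Delta)$ has spectral radius at most one. From any state, (4.2) and $|\omega_t|\le ChV_t$ give $\mathbb E_tV_{t+1}^{q/2}\le(1+Ch^2)V_t^{q/2}$. Since $V$ is uniformly comparable to $|(x,y,\Delta)|^2$, the powers $T^j$ with $j\le\lceil h^{-2}\rceil$ are bounded uniformly in $h$.

Schur triangularization of $T^{\lceil h^{-2}\rceil}$ now gives $\|T^t\|\le C(1+h^2t)^C$, with $C$ independent of $h$. The same form of bound holds for $\mathbb EW_t^{q/2}$ and for $\theta_t$. Inserting it in (4.12) yields
$$\theta_t\ge(1+ch^2)^{t-2}\big(\tfrac12-C'h\big),$$
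a contradiction for small $h$. Lemma 4.3(c) finishes the proof. □

### 4.5. Proof of Theorem 3.4

We use almost parallel lines to create a slow oscillation whose dual variable is concentrated at one node. Fix $q_0\in(8\beta-2,q)$.

*The construction.* Order the nodes so that $p_1\ge\dots\ge p_m$, and let $k=\lceil m/2\rceil$. Set $r_k=1$, $r_i=-1/(m-k)$ for $i>k$, and $r_i=0$ for $i<k$. For the random node $i$, put
$$\xi=r_i^2,\qquad p=\mathbb E\xi,\qquad \zeta=\beta p\xi/p_i.$$
We have $|r|^2=1+1/(m-k)$ and $p\le p_k|r|^2\le|r|^2/k$. In the notation of Lemma 4.4,
$$\gamma=\beta|r|^2,\qquad \sigma\ge|r|^{-2}-|r|^2/k.$$
Hence $(q_0+2)\sigma>8\gamma$ for $m\ge m_0(q,\beta)$.

Since $r\perp\mathbf 1$, we can solve $L\phi=r$. Take $X_j=\mathbb R(1,\epsilon\phi_j)$. Constants below may depend on everything except $\epsilon$.

Write $x_j=a_j(1,\epsilon\phi_j)$, and let $\hat a$ be the last increment of $a$. Let $z^{(1)},z^{(2)}\in\mathbb R^m$ collect the two dual coordinates, and let $L_i$ be the $i$th row of $L$. Put $\Phi=\operatorname{diag}(\phi)$, $S=I+\epsilon^2\Phi^2$ and
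$$b=\frac{Lz^{(1)}+\epsilon\Phi Lz^{(2)}}\eta,\qquad A_i=\frac{L_i^\top L_i+\epsilon^2\Phi L_i^\top L_i\Phi}{\eta\tau}.$$
The algorithm reads
$$b'=b+A_i(a+\hat a),\qquad S\hat a'=-b-\beta p_i^{-1}A_i(a+\hat a),\qquad a'=a+\hat a'. \tag{4.13}$$
Let $Y$ consist of the projections of $a,\hat a,b$ onto $\mathbf 1^\perp$.

*Parallel lines.* For $\epsilon=0$ we have a closed recursion $Y'=U_iY$, that of the unconstrained problem with $n=1$. We may use $\ell=0$ in Lemma 4.1, while (3.1) gives $4\beta^2\rho<1$. By (4.2) and (4.3), $\sum_t\mathbb E|L\bar x^t|^2<\infty$ from every state. It follows that $\sum_t\mathbb E|Lx^t|^2<\infty$ and $\sum_t\mathbb E|Y^t|^2<\infty$.

The numbers $\kappa_t(s)=\mathbb E\|U_{i_t}\cdots U_{i_1}\|^s$ are submultiplicative in $t$, so $\kappa_t(2)$ decays geometrically. If $\kappa_t(q_0)\ge1$ for all $t$, then Hölder's inequality shows that $\kappa_t(q)$ grows geometrically. In that case the theorem holds with $\epsilon=0$, by Lemma 4.3(c).

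Otherwise $\kappa_t(q_0)$ decays geometrically. Then
$$\mathcal N(Y)=\sum_{t\ge0}\mathbb E|U_{i_t}\cdots U_{i_1}Y|^{q_0}$$
is the $q_0$th power of a norm, and $\mathbb E\mathcal N(U_iY)=\mathcal N(Y)-|Y|^{q_0}$.

*Almost parallel lines.* In this remaining case take $\epsilon>0$. Put $\tilde m=\mathbf 1^\top S\mathbf 1$, $h=\epsilon/\sqrt{\eta\tau\tilde mp}$ and
$$s=\frac{\mathbf 1^\top Sa}{\tilde m},\qquad \Delta=\frac{\mathbf 1^\top S\hat a}{\tilde m},\qquad v=\frac{\mathbf 1^\top b}{\tilde mhp}.$$
We have
$$a+\hat a=(s+\Delta)\mathbf 1+O(|Y|),\qquad A_i\mathbf 1=O(h^2),\qquad \mathbf 1^\top A_i\mathbf 1=\tilde mh^2p\xi.$$
Thus (4.6) holds up to errors $O(h|Y|)$ in $v'$ and $O(h^2|Y|)$ in $\Delta'$. Define $w,e$ as in (4.7), and rescale by $(\tilde Y,\tilde e)=h^{-3/2}(Y,e)$. With $R=|\tilde Y|+|\tilde e|$, equations (4.7) and (4.13) give
$$w'=\mathsf Aw+O(h^{5/2}R),\qquad (\tilde Y',\tilde e')=(U_i\tilde Y,0)+O(h^{1/2}|w|+h^2R).$$

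Let $\Psi$ be given by Lemma 4.4 in order $q_0$, and let $\Xi=\mathcal N(\tilde Y)+|\tilde e|^{q_0}$. Young's inequality gives, for small $h$,
$$\mathbb E\Psi(w')\ge(1+ch^2)\Psi(w)-Ch^{5/2}(|w|^{q_0}+R^{q_0}),$$
$$\mathbb E\,\Xi'\le\Xi-cR^{q_0}+Ch^{q_0/2}|w|^{q_0}.$$
Since $q_0>6$, the function $\Theta=\Psi-\Xi$ satisfies $\mathbb E\Theta'\ge(1+ch^2/2)\Theta$ for small $h$. At $a=\mathbf 1$, $\hat a=b=0$, we have $\Theta>0$. Hence this state $q_0$-explodes, and so it $q$-explodes. As $\phi$ is not constant, $X\cap\ker M=\{0\}$, and Lemma 4.3(c) applies. □

### 4.6. Proof of Theorem 3.5

We use the following consequence of [14, Theorem 3.4]. Suppose a martingale $Z$ in a Hilbert space starts at zero, has increments of norm at most $a$, and has conditional second moments summing to at most $v$. Then
$$\mathbb P\big(\sup_N|Z_N|\ge1\big)\le2\exp\Big(-\frac1{2v+2a/3}\Big).$$

The case $V_1=0$ is trivial, so rescale to $V_1=1$. Define
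$$Y_t=\big(2\langle y^t_{i_t},d^t\rangle-\beta|d^t|^2,\ \ y^{t+1}-y^t\big),\qquad Z_N=\sum_{t\le N}(Y_t-\mathbb E_tY_t).$$
Since $\Gamma_t\ge\beta|d^t|^2$, summing (4.2) gives
$$V_{N+1}+2\sum_{t\le N}Q(x^{t+1})+\beta\sum_{t\le N}\mathbb E_t|d^t|^2\le1+|Z_N|. \tag{4.14}$$

Stop at the first time that $|Z_N|\ge1$. Up to and including that time, $V_t\le2$, so $|y^t|\le2$ and $|\bar x^t|\le3\sqrt2$. As $\sqrt\rho\le1/(2\beta)$, we get $|d^t|\le2.2/\beta$ and $|Y_t|\le7|d^t|$. By (4.14), the stopped martingale satisfies the hypotheses with
$$a=31/\beta,\qquad v=49(2/\beta+5/\beta^2)\le101/\beta.$$
Stopping therefore occurs with probability at most $2e^{-\beta/225}\le\delta$.

If stopping never occurs, then (4.14) and (4.4) give $NQ(\underline x^N)\le1$ and $N|K\underline x^N|\le5$ for all $N$. The theorem follows from (4.5). □

## 5. Examples

**Cycles.** Let $m$ be an odd prime and take the normalized Laplacian of the $m$-cycle. Its nonzero eigenvalues are $1-\cos(2\pi k/m)$ for $1\le k\le(m-1)/2$. The unit eigenvectors have entries $\sqrt{2/m}\cos(2\pi kj/m+\phi)$, so $\iota_\lambda=3/(2m)$.

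The cosines are linearly independent over $\mathbb Q$, so $\varkappa\le2$. The nonzero eigenvalues are Galois conjugates and have equal field norms, so none is three times another. For $\beta=1$, uniform sampling, no constraints and small steps, the rate $O(1/N)$ therefore holds in order $2+m/6$ and fails in order $16m$. By Theorem 3.4, linear constraints make any fixed order above six fail on all long cycles.

**The factor $\log(1/\delta)$.** Suppose the closed neighborhood of some node $j$ has total sampling probability $\pi_j<1$. Consider any method that communicates only between the selected node and its neighbors. With probability $(1-\pi_j)^N$, node $j$ receives nothing in $N$ iterations.

Take $f_j(s)=s^2/2$, and let the other objectives all equal $(s-1)^2/2$ or all equal $(s+1)^2/2$. On one of these two problems, the output $x$ satisfies $|x_j-x_j^*|\ge1/2$ with probability at least $(1-\pi_j)^N/2$. On that event,
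$$f(x)-f(x^*)+\langle z^*,Mx\rangle=\tfrac12|x-x^*|^2\ge\tfrac18.$$
Hence a bound $C(\delta)/N$ on both errors, valid for all $N$, requires $C(\delta)=\Omega(\log(1/\delta))$. The dependence on $\delta$ obtained from Theorem 3.5 is optimal in this sense.

## 6. Conclusion

For unconstrained problems with uniform sampling and constant steps, the $O(1/N)$ guarantee of RIPD can be raised to six moments of the consensus error and three of the primal residual. No higher order holds on all networks. Smaller steps cannot remove this limit, and under linear local constraints neither can importance sampling. A larger dual extrapolation does remove it.

The lower bounds concern the averaged output of Algorithm 1, and do not cover restarted variants or decreasing steps. It remains open whether Theorem 3.2 extends to nonuniform sampling, and what the threshold is for an individual network with a highly resonant spectrum.
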